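# American Options Do Not Identify Model-Free Implied Variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Implied variance indices for Treasury futures are computed from American options as if they were European. We show that, with positive interest rates, no model-free correction removes the resulting error, even if it uses the American puts and calls of every strike and maturity. Every continuous model with volatility between positive constants and a short rate bounded away from zero has a *twin*: a model with the same American prices. The twin can be chosen to have a higher risk-neutral variance at every horizon. We then measure the ambiguity for a constant rate $r$ and horizon $T$. Over all martingale models, jumps included, the best worst-case relative error is $rT/2+O((rT)^2)$. Over continuous models with volatility within a fixed tolerance of a constant, the best worst-case error is $r^{1+o(1)}$ as $r\to0$ with $T$ fixed. This is the same power of $r$ as the classical error bound for the uncorrected index. Finally, we construct markets in which the joint law of futures, bond and American option prices leaves the sign of the variance risk premium undetermined.

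**KEYWORDS:** American options; Model-free implied variance; Variance risk premium; Partial identification.

**JEL Codes:** C58, G12, G13.

## 1 Introduction

European option prices determine the risk-neutral distribution of the underlying asset (Breeden and Litzenberger, 1978). When prices are continuous, they also determine its risk-neutral variance (Neuberger, 1994; Britten-Jones and Neuberger, 2000). Empirical work on variance risk premia rests on these two facts.

Options on Treasury futures, however, are American. Mueller, Vedolin and Yen (2012, Section 2.3.1) build their index TIV by treating these options as European and the short rate as non-stochastic. Other studies first remove an early exercise premium computed in a particular model. One would like an exact, model-free conversion. There is some reason to expect one, because American puts and calls violate parity and so supply two price surfaces instead of one.

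We show that no such conversion exists, and we measure how close one can come. Our contributions are as follows.

First, identification fails at every continuous model with volatility between positive constants and a short rate bounded away from zero (Theorem 1). Both volatility and the rate may be stochastic. At a smooth local volatility model with a constant rate, such as that of Black (1976), European prices can be moved slightly in any smooth, compactly supported direction without changing any American price (Theorem 2).

Second, for a constant rate we bound the implied variance using the term structure of American prices. Two models with jumps and identical American prices attain the two ends of the bound. This gives the minimax error to first order in $rT$ (Theorem 3).

Third, the failure remains of nearly first order in $r$ when paths are continuous and volatility is known to within any fixed tolerance (Theorem 4). This is the main quantitative result. Its proof uses one event that puts cannot detect, one that calls cannot detect, and a third that cancels both.

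Fourth, a time series of American prices need not resolve the ambiguity, even about the sign of the variance risk premium (Corollary 1).

Three lines of earlier work are close to ours.

- **Bounds.** Chaudhury and Wei (1994) show that an American futures option is worth between one and $e^{rT}$ times its European counterpart. Melick and Thomas (1997) use such bounds to estimate distributions. These inequalities leave open whether the whole surface contains more information.
- **Calibration within a model class.** Achdou, Indragoby and Pironneau (2004) and De Marco and Henry-Labordère (2017) fit local volatility to American prices. Ekström and Hobson (2011) recover a time-homogeneous diffusion, below the current price, from perpetual puts. Burkovska et al. (2016) show numerically that the usual binomial conversion can be inaccurate. Our lower bounds apply to every possible conversion.
- **The opposite question.** Hobson and Neuberger (2016) and Cox and Hoeggerl (2016) study what European prices imply about American ones. The preprint arXiv:2612.43699 characterizes the joint consistency of both kinds of quotes in discrete time. Martingales that share all European prices are well known (Madan and Yor, 2002).

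We are not aware of an earlier pair of models that share all American put and call prices and differ in their European prices.

Section 2 gives the setting and two lemmas. Section 3 states the results, Section 4 discusses their scope, and Section 5 concludes. Proofs are in Section 6.

## 2 Methodology

### 2.1 Basic Settings

A *model* consists of a filtered probability space satisfying the usual conditions, with trivial $\mathcal F_0$, a positive martingale $F$ with $F_0=1$, and an adapted, locally integrable short rate $r_t\ge0$. Here $F$ is the futures price and the probability $Q$ is risk-neutral. With $D_t=\exp(-\int_0^tr_s\,ds)$, the American prices are
$$P(K,T)=\sup_{\tau\le T}E[D_\tau(K-F_\tau)^+],\qquad C(K,T)=\sup_{\tau\le T}E[D_\tau(F_\tau-K)^+].$$
Prices at later dates are the corresponding conditional values.

Let $g_K$ be the out-of-the-money payoff, that is, the put for $K\le1$ and the call for $K>1$. Let $A(K,T)$ be its American price and put $c(K,T)=E\,g_K(F_T)$. For a constant rate, $e^{-rT}c$ is the European price. Define
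$$V(T)=2\int_0^\infty\frac{c(K,T)}{K^2}\,dK=-2E\log F_T,\qquad I(T)=2\int_0^\infty\frac{A(K,T)}{K^2}\,dK .$$
The target is the model-free implied variance $V$. If $dF_t=\sigma_tF_t\,dW_t$ with bounded volatility $\sigma_t$, then $V(T)=E\int_0^T\sigma_t^2\,dt$. The index $I$ is the squared TIV, apart from annualization, discounting and the discreteness of strikes.

**Definition 1.** Two models are *twins* if they have the same short rate and the same $P(K,T)$ and $C(K,T)$ for all $K,T>0$.

**Condition 1.** $dF_t=\sigma_tF_t\,dW_t$, where $\sigma$ is progressively measurable with $0<\sigma_-\le\sigma_t\le\sigma_+$, and $r_t\ge r_->0$.

**Condition 2.** Condition 1 holds, the rate is constant, and $\sigma_t=\sigma(t,F_t)$ for a smooth function $\sigma$.

### 2.2 Basic Properties

The first lemma is the familiar comparison with a perpetual option (McKean, 1965). Its threshold does not depend on the maturity.

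**Lemma 1.** *Suppose $F$ is continuous with volatility at most $\bar\sigma$, and $r_t\ge r_->0$. Let $\gamma>0$ solve $\bar\sigma^2\gamma(1+\gamma)=2r_-$, and put $\Lambda=1+1/\gamma$. Let $\rho$ be a stopping time with $F_\rho\le K/\Lambda$ on $\{\rho<\infty\}$. Then the holder of a put with strike $K$ loses nothing by replacing an exercise time $\tau$ with $\tau\wedge\rho$. The same holds for a call if $F_\rho\ge\Lambda K$.*

The second lemma applies Dupire's (1994) formula to a killed diffusion. It changes the distribution inside a box while preserving the way the price leaves the box.

**Lemma 2.** *Assume Condition 2. Fix $0<a<b$, times $t_0<t_e$, a compact interval $J\subset(a,b)$, a function $\psi\in C_c^\infty((a,b)\times(t_0,t_e))$, and $\varepsilon\in(0,1)$. Let $\rho$ be the minimum of $t_e$ and the first exit time from $(a,b)$ after $t_0$. For all sufficiently small $|\lambda|$ and every starting value $x\in J$ at $t_0$, there is a continuous martingale $\tilde F$, driven by $W$, such that:*

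*(i) its volatility is within a factor $1\pm\varepsilon$ of $\sigma(t,\tilde F_t)$ before $\rho$, and equals $\sigma(t,\tilde F_t)$ afterwards;*

*(ii) $(\rho,\tilde F_\rho)$ has the same law as the corresponding pair for $F$ started at $x$;*

*(iii) $E(\tilde F_T-K)^+=E(F_T-K)^++\lambda\psi(K,T)$ for all $K>0$ and $T\ge t_0$.*

## 3 Main Results

### 3.1 Failure of Identification

**Theorem 1.** *Assume Condition 1 and fix $t_1\ge0$. There is a continuous twin, with volatility at most $\sqrt2\,\sigma_+$, whose implied variance satisfies $\tilde V(T)>V(T)$ for every $T>t_1$. The two models coincide up to $t_1$. At every date $t\le t_1$ they have the same bond prices and the same American prices.*

The mechanism is simple. After a large fall followed by a large rise, both the puts and the calls with strikes in a central band have been exercised. Every surviving option is out of the money inside that band. Its value depends on when and where the price leaves the band, and on nothing else that happens there.

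**Theorem 2.** *Assume Condition 2. Let $\psi\in C_c^\infty((0,\infty)^2)$ and $\varepsilon\in(0,1)$. For all sufficiently small $|\lambda|$ there is a continuous twin, with volatility within a factor $1\pm\varepsilon$ of $\sigma(t,\tilde F_t)$, such that*
$$\tilde c(K,T)=c(K,T)+\lambda\psi(K,T)\qquad\text{for all }K,T .$$

The expectation of a continuous, integrable payoff $f(F_T)$ then changes by $\lambda\int f\,\psi_{KK}\,dK$. This vanishes for all $\psi$ only when $f$ is affine. Hence, even if every American quote equals its Black value, no other such claim has an identified price.

### 3.2 Sharp Bounds

**Theorem 3.** *Let the rate be a constant $r>0$, and fix $T>0$.*

*(i) In every model with $V(T)<\infty$,*
$$I(T)\ \le\ \int_{[0,T]}e^{rt}\,dI(t)\ \le\ V(T)\ \le\ e^{rT}I(T). \tag{1}$$
*The same inequalities hold at each strike, with $A(K,\cdot)$ in place of $I$ and $c(K,T)$ in place of $V(T)$.*

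*(ii) There are two finite-state twins with $V_{\rm low}(T)<V_{\rm high}(T)$ such that, at every strike, the first attains the middle inequality in (1) and the second attains the last.*

*(iii) Let $\hat V$ range over all positive functions of the entire American put and call surfaces. As $rT\to0$,*
$$\inf_{\hat V}\ \sup_{0<V(T)<\infty}\Big|\log\frac{\hat V}{V(T)}\Big|=\frac{rT}2+O\big((rT)^2\big).$$
*The rule $\hat V=e^{rT/2}I(T)$ has error at most $rT/2$.*

The outer bounds in (1) are those of Chaudhury and Wei (1994). The integral improves their lower bound. For instance, it halves the interval to first order when $I$ is linear in maturity.

### 3.3 Nearly Constant Volatility

The twins of Theorem 3 jump, and the gaps in Theorems 1 and 2 may be extremely small. One might therefore hope for a correction with error $O(r^2)$ in regular models. The next theorem rules this out.

Let $\mathcal M(\sigma,\varepsilon)$ be the class of continuous models with constant rate $r$ and volatility in $[(1-\varepsilon)\sigma,(1+\varepsilon)\sigma]$.

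**Theorem 4.** *Fix $\sigma,T,\alpha>0$ and $\varepsilon\in(0,1)$. For all sufficiently small $r>0$, the class $\mathcal M(\sigma,\varepsilon)$ contains twins whose values of $V(T)$ differ by at least $r^{1+\alpha}$. Consequently, as $r\to0$,*
$$\inf_{\hat V}\ \sup_{\mathcal M(\sigma,\varepsilon)}|\hat V-V(T)|=r^{1+o(1)} .$$

The proof cannot use the mechanism of Theorem 1 directly. A price that triggers exercise and then returns to the strike has probability of roughly $r$, and that mechanism needs two such returns. We use three events instead, each involving at most one return.

- On $E_-$ the price falls and returns, so the relevant puts have been exercised.
- On $E_+$ it rises and returns, so the relevant calls have been exercised.
- On $E_0$ it does neither.

Let $M(E)$ be Black's model with the change of Lemma 2 switched on when $E$ occurs. We choose equally likely events such that, for every American put and call,
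$$\text{price}\,M(E_+)+\text{price}\,M(E_-)=\text{price}\,M(E_0)+\text{price}\,M(\varnothing). \tag{2}$$
The left side contains the change twice and the right side contains it once, so the implied variances differ. The difficulty is that optimal stopping is nonlinear, whereas (2) must hold exactly.

### 3.4 The Variance Risk Premium

The variance risk premium at horizon $T$ is $E^Q\int_0^T\sigma_t^2dt-E^{\mathbb P}\int_0^T\sigma_t^2dt$, where $\mathbb P$ is the physical measure.

**Corollary 1.** *Take the twins of Theorem 1 with $0<t_1<T$, or those of Theorem 4. Let $\Gamma>0$ be their difference in $V(T)$. They can be placed in a single market, with a physical measure $\mathbb P$ and equivalent martingale measures $Q_p$, $0<p<1$, such that:*

*(i) the price processes of the futures, all zero-coupon bonds and all American puts and calls do not depend on $p$;*

*(ii) the variance risk premium under $Q_p$ is $(p-\frac12)\Gamma$.*

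## 4 Discussions

For one-month options, the ambiguity due to early exercise is small. At a constant rate of 5%, the interval (1) has relative width at most 0.42%. With an implied volatility of 10%, this is about 0.004 percentage points of annual variance. Mueller, Vedolin and Yen report an average 30-year premium of 0.33 points, so early exercise cannot explain that average. For two-year options, the outer bounds in (1) are about 10% apart.

The results have four limits.

- They concern options on futures.
- Theorem 4 determines the power of $r$, but not slower factors such as logarithms.
- The twins of Theorem 4 share their American prices with each other, but not necessarily with Black's model. At Black's exact surface we prove only the qualitative Theorem 2.
- Our continuous twins have path-dependent volatility. We make no claim against identification within a Markov or parametric class.

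## 5 Conclusion

With positive rates, American futures options admit no analogue of the Breeden–Litzenberger formula. For a constant rate they confine the implied variance to the interval (1), and both ends can be consistent with the same quotes. Knowing that volatility is nearly constant does not improve the power of $r$ in the worst-case error. Any exact conversion to European prices must therefore rely on further assumptions about the dynamics.

## 6 Appendix

We use the following standard fact. Under Condition 1, $\log F$ stays in any given tube around a continuous path from $0$, over a finite interval, with positive probability. It follows from Girsanov's theorem and the representation of a continuous martingale as a time-changed Brownian motion.

### 6.1 Proof of Lemma 1

For the put, set $y_*=K/\Lambda$. Let $f(y)=K-y$ for $y\le y_*$ and $f(y)=(K-y_*)(y/y_*)^{-\gamma}$ otherwise. For the call, set $y_*=\Lambda K$. Let $f(y)=y-K$ for $y\ge y_*$ and $f(y)=(y_*-K)(y/y_*)^{1+\gamma}$ otherwise.

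In both cases $f$ is $C^1$, convex and positive, and it dominates the payoff. It also satisfies $\frac12\bar\sigma^2y^2f''\le r_-f$ away from $y_*$. By Itô's formula, $D_tf(F_t)$ is a supermartingale. It equals the discounted payoff at $\rho$, so optional sampling proves the claim. ∎

### 6.2 Proof of Lemma 2

Let $k(y,t)=\frac12\sigma(t,y)^2y^2$. Let $q(y,t)$ be the density of $F$ started at $(t_0,x)$ and killed on leaving $(a,b)$. It solves $q_t=(kq)_{yy}$. On the support of $\psi$ it is smooth and bounded below by a positive constant, uniformly in $x\in J$. Define
$$\tilde q=q+\lambda\psi_{yy},\qquad \tilde k=\frac{kq+\lambda\psi_t}{\tilde q}.$$
Then $\tilde k=k$ off the support of $\psi$, and $\tilde k/k\to1$ uniformly as $\lambda\to0$. Let $d\tilde F=(2\tilde k)^{1/2}dW$ until $\rho$, and use $k$ afterwards. This gives (i).

We have $\tilde q_t=(\tilde k\tilde q)_{yy}$, and $\tilde q=q$ near the initial time and near $a$ and $b$. By uniqueness for this Dirichlet problem, $\tilde q$ is the killed density of $\tilde F$.

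At each time, $q$ and $\tilde q$ have the same mass and first moment. For a martingale, these two numbers determine the probabilities of having exited at $a$ and at $b$. Also $\tilde q=q$ at $t_e$. This proves (ii).

By (ii), paths that have reached $\rho$ contribute equally to the two laws at $T$. The remaining difference is $\lambda\int(y-K)^+\psi_{yy}(y,T)\,dy=\lambda\psi(K,T)$, which is (iii). ∎

### 6.3 Proof of Theorem 1

Take $a=1/2$, $b=2$, and $\Lambda$ from Lemma 1 with $\bar\sigma=\sqrt2\sigma_+$. Starting from $t_1$, let $\rho_1,\dots,\rho_4$ be the successive first times at which $F\le a/\Lambda$, $F\ge\Lambda b$, $F=1$ and $F\notin(a,b)$. If $\rho_3$ is finite, so is $\rho_4$. Put
$$\ell_s=\tfrac12(s-\rho_3)\exp\Big(-\int_{\rho_3}^s\frac{du}{(F_u-a)^2(b-F_u)^2}\Big)\quad\text{for }\rho_3<s<\rho_4,$$
and $\ell_s=0$ otherwise. The integral diverges at $\rho_4$. If it did not, Itô's formula would give finite limits for both $\log(F-a)$ and $\log(b-F)$.

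Hence $s-\ell_s$ is adapted and absolutely continuous, with derivative at least $1/2$. Its inverse $\theta$ is a family of stopping times with $t\le\theta(t)\le2t$ and $\theta'\le2$. We have $\theta(t)>t$ exactly on $(\rho_3,\rho_4)$, and $\theta$ maps that interval onto itself.

Define $\tilde F_t=F_{\theta(t)}$ and $\tilde{\mathcal F}_t=\mathcal F_{\theta(t)}\supset\mathcal F_t$, and keep the short rate $r_t$. Then $\tilde F$ is a continuous martingale with volatility at most $\bar\sigma$. Every $\mathcal F$-stopping time is an $\tilde{\mathcal F}$-stopping time. Conversely, if $\tau$ is an $\tilde{\mathcal F}$-stopping time, then $\theta(\tau)$ is an $\mathcal F$-stopping time.

Consider a put with maturity $T$, valued at a date $t\le t_1$.

*Case $K>a$.* Lemma 1 lets us restrict to $\tau\le\rho_1$ in both models. For such times $\theta(\tau)=\tau$, so the two problems coincide.

*Case $K\le a$.* The two payoff processes are identical, since both vanish on $(\rho_3,\rho_4)$. The new value is therefore at least the old one. Conversely, given an $\tilde{\mathcal F}$-stopping time $\tau\le T$, the $\mathcal F$-stopping time $\theta(\tau)\wedge T$ equals $\tau$ whenever the payoff at $\tau$ is positive. So the values agree.

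Calls are treated in the same way, using $\rho_2$ when $K<b$ and the vanishing payoff when $K\ge b$. Bond prices agree up to $t_1$ because $D$ is unchanged and the filtrations agree there. Finally,
$$\tilde V(T)-V(T)=E\int_T^{\theta(T)}\sigma_s^2\,ds .$$
This is positive for $T>t_1$, because the tube property gives $Q(\rho_3<T<\rho_4)>0$. ∎

### 6.4 Proof of Theorem 2

Choose a box $(a,b)\times(t_0,t_e)$ containing the support of $\psi$, with $a,t_0>0$. Choose a nondegenerate compact interval $J\subset(a,b)$, and take $\Lambda$ for $\bar\sigma=2\sigma_+$. The event
$$E=\Big\{\min_{t\le t_0}F_t\le a/\Lambda,\ \ \max_{t\le t_0}F_t\ge\Lambda b,\ \ F_{t_0}\in J\Big\}$$
has positive probability. On $E$, continue from $t_0$ with the process of Lemma 2, using the parameter $\lambda/Q(E)$. Elsewhere make no change. Then $\tilde c=c+\lambda\psi$.

By Lemma 1, a put with $K>a$ may be exercised no later than the first time $F\le a/\Lambda$. The models coincide up to that time, so they price it equally.

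A put with $K\le a$ and $T>t_0$ has zero payoff between $t_0$ and $\rho$ on $E$. Its value at $t_0$ on $E$ is therefore
$$E\big[e^{-r(\rho-t_0)}u(\rho,\tilde F_\rho)\,1_{\{\rho\le T\}}\,\big|\,\mathcal F_{t_0}\big],$$
where $u$ is its value function in the original model. By Lemma 2(ii) this value is unchanged, and hence so is the price at time zero. Maturities $T\le t_0$ are unaffected. Calls are treated in the same way. ∎

### 6.5 Proof of Theorem 3

**Part (i).** Fix $K$ and drop it from the notation. For $s<t$ and $\tau\le t$,
$$e^{-r\tau}g(F_\tau)-e^{-r(\tau\wedge s)}g(F_{\tau\wedge s})\le e^{-rs}\big(g(F_{\tau\vee s})-g(F_s)\big).$$
Since $g(F)$ is a submartingale, it follows that $e^{rs}(A(t)-A(s))\le c(t)-c(s)$. Summing over fine partitions gives $\int_{[0,T]} e^{rt}dA(t)\le c(T)$.

The first inequality holds because $A$ is nondecreasing and $A(0)=0$. The last follows by taking $\tau=T$. Integration over strikes gives (1).

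**Part (ii).** Fix $s\in(0,T)$ and put $\delta=e^{r(T-s)}-1$. For $\kappa\ge2$ and $p\in(0,1/2)$, define
$$N=\kappa+\kappa^2,\qquad q=\frac{\delta(\kappa+2)}{\kappa(\kappa-1)},\qquad \nu=\frac{2\delta}\kappa+2q,\qquad m=\frac{p(\delta+\nu)}{1-2p}.$$
Take $\kappa$ large and $p$ small, so that $\nu+m\le1$. For $x\in\{-1,0,1\}$, let $\mu_x$ be the following law, which has mean $x$.

| Point | $-N$ | $-\kappa$ | $x$ | $\kappa$ | $N$ |
|---|---|---|---|---|---|
| Mass | $\delta(\kappa+x)/\kappa^2$ | $q(1-x)$ | $1-\nu$ | $q(1+x)$ | $\delta(\kappa-x)/\kappa^2$ |

Write $F=1+Y/(N+1)$, where $Y_0=0$ and $Y$ moves only at $s$ and $T$. At $s$, one of three branches is revealed. The last two columns below give the law of $Y_T$.

| Probability | $Y_s$ | Low model | High model |
|---|---|---|---|
| $p$ | $\pm1$, equally likely | no move | $\mu_{Y_s}$ |
| $p$ | $0$ | $\mu_0$ | no move |
| $1-2p$ | $0$ | $\mu_0$ | $\mu_0$, with mass $m$ moved from $0$ equally to $\pm1$ |

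The models agree before $T$, so only maturities of at least $T$ need checking. Measure strikes and payoffs in units of $Y$, and values in time-$T$ money.

At time $s$ and state $x$, exercising a put with strike $k$ yields $(1+\delta)(k-x)^+$. Holding it to $T$ yields $k-x+E(Y_T-k)^+$. Thus holding is optimal exactly when
$$E(Y_T-k)^+\ge\delta(k-x).$$
On every branch with a second move, equality holds at $k=\kappa$. The left side is nonincreasing in $k$ and the right side is increasing. On those branches the put is therefore held for $k\le\kappa$ and exercised for $k\ge\kappa$. In particular, the models agree for $k\ge\kappa$.

For $k\le\kappa$, a branch with no move is worth $(1+\delta)(k-x)^+$. A branch with law $\mu_x$ is worth $(1-\nu)(k-x)^+$ plus an affine function of $x$. Let
$$\chi(k)=\tfrac12(k-1)^++\tfrac12(k+1)^+-k^+ .$$
The affine terms cancel between the two models. The high value minus the low value is
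$$-p(\delta+\nu)\chi(k)+(1-2p)m\chi(k)=0 .$$
Hence all put prices agree. Call prices agree by the symmetry $Y\mapsto-Y$.

In the high model, it is optimal to hold every initially out-of-the-money option to $T$. So the upper bound is attained.

In the low model the price moves at most once, at a time $\zeta$, and such an option is exercised then. Thus $A(K,t)=E[e^{-r\zeta}g_K(F_\zeta);\zeta\le t]$, and the middle inequality is an equality.

Comparing the terminal laws in the same way gives a difference of $p\delta\chi$ in expected payoffs. Hence
$$V_{\rm high}(T)-V_{\rm low}(T)=\delta\,V(s)>0 .$$

**Part (iii).** For $\delta\le1/11$ we may take $\kappa=2$ and $p=1/3$. Then $V(s)$ is a fixed positive number, and $V_{\rm low}(T)=V(s)+O(\delta)$. Therefore
$$\log(V_{\rm high}/V_{\rm low})=\delta+O(\delta^2).$$
Any $\hat V$ takes the same value at both twins, so its error is at least half of this at one of them. Letting $s\to0$ gives the lower bound. The upper bound follows from (1). ∎

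### 6.6 Two Estimates in Black's Model

Fix a put with strike $K$, maturity $T'$ and payoff $g$. Let $u(t,y)$ be its American value in Black's model, with $u=g$ for $t\ge T'$. We use the following standard properties (see Jaillet, Lamberton and Lapeyre, 1990).

- The function $u$ is continuous, nonincreasing in $t$, and convex in $y$ with slope in $[-1,0]$. Also $0<u\le K$ for $t<T'$.
- The first time $\tau^*$ at which $u=g$ is an optimal exercise time.
- For $t<T'$, $u$ is smooth where $u>g$, Itô's formula applies to it, and almost everywhere
$$u_t+\tfrac12\sigma^2y^2u_{yy}-ru=-r(K-y)1_{\{u=g\}}. \tag{3}$$

Put $v=u-(K-y)$. Then $v\ge(y-K)^+$, $v$ is nonincreasing in $t$, and $0\le v_y\le1$. Before maturity, the exercise region is $\{v=0\}$.

Part (i) below is the usual nondegeneracy estimate for obstacle problems. Part (ii) is a small-rate counterpart of the near-expiry estimate of Barles et al. (1995), and is uniform in strike and maturity.

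**Lemma 3.** *(i) If $y\le K$ and $v(t,y)<rK/(4\sigma^2)$, then $v(t,y/4)=0$.*

*(ii) Fix $d>0$. For small $r$ there is a number*
$$\beta=(1+o(1))\,\sigma\sqrt{2d\log(1/r)},$$
*depending only on $r,\sigma,d$, such that $v(t',y)=0$ implies $v(t'-d,ye^{-\beta})=0$.*

**Proof.** (i) We may assume $t<T'$. Suppose $v(t,y/4)>0$. Then (3) and $u_t\le0$ give $v_{yy}(t,z)\ge rK/(\sigma^2z^2)$ on $[y/4,y/2]$. Integrating twice,
$$v(t,y/2)\ge(1-\log2)\,rK/\sigma^2 ,$$
which contradicts the hypothesis.

(ii) We may assume $t'\le T'$. The hypothesis gives $y\le K$ and $v(t',z)\le(z-y)^+$. Put
$$\lambda=\frac1\sigma\sqrt{\frac{2\log(1/r)}d},\qquad z_0=\frac{2r}{9\sigma^2\lambda^2},\qquad Z_t=\Big(\frac{F_t}y\Big)^\lambda e^{\sigma^2\lambda(\lambda-1)(t'-t)/2}.$$
The process $Z$ is a martingale. For small $r$ we have $\lambda\ge1$ and $(3z_0)^{1/\lambda}\le1/2$.

Let $\phi$ equal $0$ on $[0,z_0]$, $(z-z_0)^2/(4z_0)$ on $[z_0,3z_0]$, and $z-2z_0$ beyond. Set $R_t=K-F_t+y\phi(Z_t)$. Since $y\phi(Z_t)\ge(F_t-y)^+$, we have $R_t\ge g(F_t)$ for $t\le t'$, and $R_{t'}\ge u(t',F_{t'})$.

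The drift of $e^{-rt}R_t$ has the sign of
$$\tfrac12y\sigma^2\lambda^2Z_t^2\phi''(Z_t)-rR_t .$$
The first term vanishes unless $z_0\le Z_t\le3z_0$. In that range it is at most $rK/2$, while $F_t\le K/2$ gives $rR_t\ge rK/2$. So $e^{-rt}R_t$ is a supermartingale, and $u(t,F_t)\le R_t$.

It follows that $v=0$ whenever $Z_t\le z_0$. Take $\beta=\sigma^2\lambda d/2+\lambda^{-1}\log(1/z_0)$. ∎

### 6.7 Proof of Theorem 4

We may assume $\varepsilon\le1/3$, so that $(1+\varepsilon)^2\le2$. We first construct four models satisfying (2), with horizon $S=T/2$. Write $X=\log F$.

**Step 1: The models.** For $0<h<s/4$, set
$$t_0=S-h/2,\quad t_e=t_0+h,\quad t_c=t_0-11h,\quad t_*=t_c-s,\quad d=s+13h .$$
Choose $s$ small, and then $h$ small, so that $h\le1/(4\sigma^2)$, $t_*>h$ and
$$\frac d{t_*}+\frac d{s-4h}<1+\frac\alpha2. \tag{4}$$
Apply Lemma 2 to Black's model with $(a,b)=(e^{-1},e)$ and $J=[e^{-1/2},e^{1/2}]$. Use a fixed small $\lambda>0$ and a function $\psi\ge0$ with $\psi(\cdot,S)\not\equiv0$. None of these choices depends on $r$.

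Enlarge the Brownian filtration at $t_c$ by an independent uniform variable $U$. For $E\in\mathcal F_{t_0}$ with $E\subset\{|X_{t_0}|\le1/2\}$, let $M(E)$ follow Black's dynamics, except that on $E$ it continues from $t_0$ as in Lemma 2.

Let $B=3+\beta$, with $\beta$ from Lemma 3(ii). Define
$$\begin{aligned}
H_+&=\{X>-1\text{ on }[0,t_c],\ \ X\ge B\text{ on }[t_*,t_*+4h]\},\\
H_-&=\{X<1\text{ on }[0,t_c],\ \ X\le-B\text{ on }[t_*,t_*+4h]\},\\
H_0&=\{|X|<1\text{ on }[0,t_c]\}.
\end{aligned}$$
Let $f_i$ be the density of $Q(H_i,\,X_{t_c}\in dx)$. We claim that, for small $r$,
$$f_i\ge m:=r^{1+\alpha/2}\quad\text{on }[-1/2,1/2].$$

For $f_0$ this is clear, since it is positive, continuous and independent of $r$. For $f_-$, restrict to paths with $X_{t_*}\in[-B-2,-B-1]$ that then stay within distance one of that value for time $4h$. The second requirement costs a constant factor.

The density of moving from $z$ to $x$ in time $t$ without touching $1$ is the Gaussian transition density multiplied by
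$$1-\exp\big(-2(1-z)(1-x)/(\sigma^2t)\big).$$
This factor is bounded below on the outward leg and on the return leg. Hence
$$f_-(x)\ge\exp\Big(-\frac{B^2}{2\sigma^2}\Big(\frac1{t_*}+\frac1{s-4h}\Big)-O(B)\Big),$$
and the claim follows from (4). The same estimate holds for $f_+$.

Now thin the events, by setting
$$H_i'=H_i\cap\{|X_{t_c}|\le1/2,\ U\le m/f_i(X_{t_c})\}.$$
On each $H_i'$, the variable $X_{t_c}$ has the same sub-probability density $m1_{[-1/2,1/2]}$. Finally let $E_i=H_i'\cap G$, where
$$G=\{X\le-2\text{ on }[t_c+h,t_c+5h],\ \ X\ge2\text{ on }[t_c+6h,t_c+10h],\ \ |X_{t_0}|\le1/2\}.$$
By the Markov property,
$$Q(E_+)=Q(E_-)=Q(E_0)=c_1m, \tag{5}$$
with $c_1>0$ independent of $r$.

Options maturing by $t_0$ are unaffected. In Steps 2–4 we fix a put with strike $K$ and maturity $T'>t_0$, and assume $rh\le1$.

**Step 2: A sufficient condition for no effect.** Suppose that $t'+4h\le t_0$ and that
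$$y\le K/2,\qquad v(t'-h,y)=0,\qquad E\subset\{F\le y\text{ on }[t',t'+4h]\}. \tag{6}$$
We show that the put has its Black value in $M(E)$ at time $t'$, and hence at all earlier times.

First we bound its value at $t_0$ on $E$. Put $\vartheta(t)=2t-t_e$, so that $\vartheta(t)\le t$ on $[t_0,t_e]$. The squared volatility is at most $2\sigma^2$ and $u$ is convex. By (3), $e^{-r\vartheta(t)}u(\vartheta(t),F_t)$ is therefore a supermartingale on $[t_0,t_e\wedge T']$. It dominates the discounted payoff, and it equals the discounted value at $t_e$ if $t_e\le T'$. So the value at $t_0$ on $E$ is at most
$$e^{rh}u(t_0-h,F_{t_0})\le u(t_0-h,F_{t_0})+2rhK .$$
Off $E$ the value is $u(t_0,F_{t_0})\le u(t_0-h,F_{t_0})$.

Again by (3), the process
$$e^{-rt}u(t-h,F_t)+\int_{t'}^t re^{-rz}(K-F_z)1_{\{v(z-h,F_z)=0\}}\,dz$$
is a martingale on $[t',t_0]$. The integral is nonnegative. On $E$, condition (6) makes it at least $2rhKe^{-rt_0}$ at time $t_0$. The martingale thus dominates both the discounted payoff before $t_0$ and the discounted value at $t_0$.

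On $\{F_{t'}\le y\}$, the value at $t'$ is consequently at most $u(t'-h,F_{t'})=K-F_{t'}$. It therefore equals the Black value. On the complement, $E$ is impossible and the dynamics are Black's.

**Step 3: Puts do not detect $E_-$.** Let $\rho$ be the exit time of Lemma 2. There are three cases.

(a) Suppose $K\le e^{-1}$. The payoff vanishes inside the box, so the value at $t_0$ is unchanged, as in Section 6.4.

(b) Suppose $K>e^{-1}$ and $v(t_e,e^{-1})\ge rK/(4\sigma^2)$. This forces $T'>t_e$. At any time $t<\rho$ in the box, with or without the change of volatility, waiting until $\rho$ is worth at least
$$E[u(\rho,F_\rho)\mid\mathcal F_t]-rhK\ \ge\ K-F_t+v(t_e,e^{-1})-rhK\ \ge\ K-F_t .$$
Waiting also has nonnegative value, so it is optimal. The value at $t_0$ then depends only on the law of $(\rho,F_\rho)$, which is unchanged.

(c) In the remaining case, Lemma 3(i) gives $v(t_e,e^{-3})=0$. Since $t_e-d=t_*-h$, Lemma 3(ii) gives $v(t_*-h,e^{-B})=0$. Thus (6) holds for $E_-$, with $t'=t_*$ and $y=e^{-B}$.

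In each case, the put has the same price in $M(E_-)$ and $M(\varnothing)$.

**Step 4: Puts do not distinguish $E_+$ from $E_0$.** Let $\Delta(X_{t_c})$ be the value at $t_c$ in $M(G)$ minus the Black value. In $M(E_i)$, the value at $t_c$ is $u(t_c,F_{t_c})+\Delta(X_{t_c})1_{H_i'}$. We claim that, for $i\in\{+,0\}$,
$$\text{price}\,M(E_i)=u(0,1)+e^{-rt_c}E\big[\Delta(X_{t_c})1_{H_i'}\big]. \tag{7}$$
By the thinning, the right side is the same for both values of $i$.

Put $w=v(t_c,e^{-1})$. If $w=0$, then $K\ge e^{-1}$. Condition (6) holds for $G$, with $t'=t_c+h$ and $y=e^{-2}$. Hence $\Delta\equiv0$, and (7) follows.

Suppose that $w>0$. We first show that $\Delta\ge-w$. Starting from $t_c$, follow Black's optimal rule, but stop at $t_c+h$ if $X_{t_c+h}\le-2$. This rule never meets the changed dynamics. Its loss relative to the Black value is at most $v(t_c+h,e^{-2})\le w$.

For $t\le t_c$, define
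$$N_t=e^{-rt_c}E\big[\Delta(X_{t_c})1_{H_i'}\mid\mathcal F_t\big],\qquad L_t=e^{-rt}u(t,F_t)+N_t .$$
Then $L$ is a supermartingale whose terminal value is the discounted option value at $t_c$. In particular $L\ge0$.

If $X$ has touched $-1$ by time $t$, then $N_t=0$. If it has not, then $v(t,F_t)\ge w$ and $N_t\ge-e^{-rt}w$. In both cases $L_t\ge e^{-rt}(K-F_t)$. So $L$ dominates the discounted payoff, which proves "$\le$" in (7).

For the reverse inequality, exercise at $\tau^*$ if $\tau^*<t_c$, and otherwise continue optimally from $t_c$. On $H_i'$ we have $v(t,F_t)\ge w>0$ up to $t_c$, so $\tau^*>t_c$ there. This rule therefore earns exactly the right side of (7).

Steps 3 and 4 prove (2) for puts.

**Step 5: Calls.** We use the standard change of numeraire (Schroder, 1999). Under the measure with density process $F$, a call with strike $K$ is worth $K$ puts on $1/F$ with strike $1/K$.

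The process $1/F$ follows Black's dynamics with the same $\sigma$, except during the change in the box. There its squared volatility is at most $2\sigma^2$. Its exit law is still Black's, because the two exit laws are reweighted by the same factor $F_\rho/F_{t_0}$. The laws of $X_{t_c}$ on the events $H_i'$ also remain equal, since each is multiplied by $e^x$. Steps 2–4 used no other properties of the change or of the thinning.

Replacing $X$ by $-X$ interchanges the roles of $H_+$ and $H_-$. In Step 4, the interval starting at $t_c+6h$ replaces the one starting at $t_c+h$. Thus calls do not detect $E_+$, and they do not distinguish $E_-$ from $E_0$. This proves (2) for calls.

**Step 6: The twins.** Let both models follow Black's dynamics until $T/2$, and then toss a fair coin. The first continues with $M(E_+)$ or $M(E_-)$, and the second with $M(E_0)$ or $M(\varnothing)$. Each continuation is scaled by $F_{T/2}$. Both models belong to $\mathcal M(\sigma,\varepsilon)$.

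By (2), the value of any option at $T/2$, averaged over the coin, is the same function of $F_{T/2}$ in both models. All earlier American prices therefore agree.

By Lemma 2(iii) and (5), the difference in $V(T)$ is
$$c_1m\lambda\int\frac{\psi(K,S)}{K^2}\,dK .$$
This is a positive constant times $r^{1+\alpha/2}$, so it exceeds $r^{1+\alpha}$ for small $r$.

Any $\hat V$ errs by at least half this gap at one of the twins. On the other hand, (1) gives $0\le V(T)-I(T)\le r(1+\varepsilon)^2\sigma^2T^2$ throughout $\mathcal M(\sigma,\varepsilon)$, for any $\varepsilon\in(0,1)$. Since $\alpha$ is arbitrary, the minimax error is $r^{1+o(1)}$. ∎

### 6.8 Proof of Corollary 1

For the twins of Theorem 4, take $t_1=T/4$. In either case, the two models coincide up to $t_1$ and give the same bond and American values at $t_1$ in every state.

At $t_1$, reveal an independent variable $\xi\in\{0,1\}$. Continue with the higher-variance twin and its filtration if $\xi=1$, and with the other twin if $\xi=0$. Let $Q_p(\xi=1)=p$, and take $\mathbb P=Q_{1/2}$. These measures are equivalent, and $F$ is a martingale under each.

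From $t_1$ onward, $\xi$ is known, so conditional prices do not depend on $p$. The values at $t_1$ do not depend on $\xi$, so earlier prices do not depend on $p$ either. Expected variance is affine in $p$ with slope $\Gamma$, which gives (ii). ∎
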